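# Gelfand and sampling numbers of bounded degree for weighted mixed Wiener classes in $L_2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** On weighted mixed Wiener classes, non-linear recovery beats linear recovery by a power of $n$. We ask how non-linear the reconstruction has to be, and measure this by its degree as a polynomial in the data. For $0<p\le1$, $\alpha>0$ and $\lambda=\frac1p-\frac12$, the optimal $L_2$-error on the unit ball of $\mathcal A_p^\alpha(\mathbb T^d)$ with $n$ linear measurements and degree at most $D$ has the order

$$n^{-\alpha}\log(n)^{(d-1)\alpha}\min\{D^p,n\}^{-\lambda},$$

uniformly in $n\ge2$ and $D\ge1$. Function values give the same order when $D^p\le n\log(n)^{-16d/p-8}$.

**Outline**

1. Introduction
2. Gelfand numbers of degree $D$
3. Polynomial thresholding
4. Sampling numbers of degree $D$

## 1. Introduction

### weighted mixed Wiener spaces

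Throughout, $d\in\mathbb N$, $\alpha>0$ and $0<p\le1$ are fixed. Constants may depend on these parameters, but never on $n$ or $D$. Put $\mathbb T^d=[0,1)^d$, $e_{\mathbf k}(t)=e^{2\pi i\mathbf k\cdot t}$ and

$$\|f\|_{\mathcal A_p^\alpha}=\Big(\sum_{\mathbf k\in\mathbb Z^d}\prod_{i=1}^d(1+|k_i|)^{\alpha p}|\hat f(\mathbf k)|^p\Big)^{1/p},\qquad \lambda=\frac1p-\frac12,\qquad \gamma_n=n^{-\alpha}\log(n)^{(d-1)\alpha}.$$

### recovery with bounded degree

**Definition 1.** A map $R:\mathbb C^n\to L_2$ has *degree at most $D$* if it is a polynomial of total degree at most $D$ in the real and imaginary parts of its arguments, with coefficients in $L_2$. Set

$$c_n^D=\inf_{\ell_1,\dots,\ell_n}\ \inf_{\deg R\le D}\ \sup_{\|f\|_{\mathcal A_p^\alpha}\le1}\big\|f-R(\ell_1(f),\dots,\ell_n(f))\big\|_{L_2},$$

where the $\ell_i$ are continuous linear functionals. Allowing only point evaluations defines $\varrho_n^D$. In particular $c_n^D\le\varrho_n^D$.

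Degree one is affine recovery. Without the degree bound one obtains the non-linear sampling numbers $\varrho_n$ and, up to constants and an index shift, the Gelfand numbers $c_n$.

### motivation

Our starting point is Moeller's comparison [1] of these two extremes. Write $d_n$ for the Kolmogorov numbers.

**Proposition 2** ([1, 2], [4, 5] and [3], respectively). *For the embedding $\mathcal A_p^\alpha(\mathbb T^d)\to L_2$,*

$$c_n\asymp n^{-\lambda}\gamma_n,\qquad \varrho_n\lesssim n^{-\lambda}\gamma_n\log(n)^{3(\alpha+\lambda)},\qquad\text{and, for }p=1,\quad d_n\asymp\gamma_n .$$

For $p=1$, non-linear methods thus gain a factor $n^{-1/2}$. How much of this can a quadratic method gain, or a method of degree $D$?

For linear measurements the answer is $\min\{D,n\}^{-1/2}$, up to constants (Theorem 3). No fixed degree improves on the linear order, and degree of order $n$ is necessary and sufficient for the Gelfand order. For $p<1$ the critical degree is $n^{1/p}$. Theorem 9 gives the same law for function values, for all degrees up to a power of $\log n$ below the critical one. The upper bounds are existence statements, with no claim about computational cost.

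### relations to earlier work

Linear measurements with non-linear decoders are studied in model reduction, see [8]. The closest bound I know is due to Buchfink, Glas and Haasdonk [7], who introduced polynomial widths. They use that the range of $R$ lies in a linear space, here of dimension at most $\binom{2n+D}{D}$. For $p=1$ and fixed $D$ this gives a lower bound of order $n^{-\alpha D}$, up to logarithms, whereas the true order is $\gamma_n$. Degree restrictions also appear in estimation under a fixed prior [9] and in the inversion of particular measurement maps [10]. The upper bound for $\varrho_n^1$ follows from [6].

The proofs use the following known ideas.

- Smoothing with the squared Fourier transform of a function of small Dirichlet energy goes back to Newman and Shapiro [11].
- Reading such a kernel as a noisy measurement is suggested by Jordan's gradient algorithm [12]. Drucker and de Wolf [13] use such measurements, and their medians, to prove Jackson's theorem.
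- The residual correction in Section 3 has the form of the debiased Lasso [14].
- Lemma 11 combines the barrier method [17], as randomized in [18], with Maurey approximation of level sets, as in [19].

## 2. Gelfand numbers of degree $D$

**Theorem 3.** *Let $d\in\mathbb N$, $\alpha>0$ and $0<p\le1$. For all $n\ge2$ and $D\ge1$,*

$$c_n^D\asymp n^{-\alpha}\log(n)^{(d-1)\alpha}\min\{D^p,n\}^{-\lambda}. \tag{1}$$

We prove the lower bound here and the upper bound at the end of Section 3.

### hyperbolic cross

Let $Z_0=\{0\}$ and $Z_j=\{-2^{j-1}+1,\dots,2^{j-1}\}$ for $j\ge1$. Let $j(k)$ be the least $j$ with $k\in Z_j$, and put $j(\mathbf k)=\sum_i j(k_i)$. Then

$$4^{-d}2^{j(\mathbf k)}\le\prod_{i=1}^d(1+|k_i|)\le2^{j(\mathbf k)},\qquad \#\{\mathbf k:j(\mathbf k)=j\}\asymp2^j(1+j)^{d-1}. \tag{2}$$

For $L\ge1$ the cross $\Lambda=\Lambda_L=\{\mathbf k:j(\mathbf k)\le L\}$ has $\asymp2^LL^{d-1}$ elements. If $\#\Lambda\asymp n$, then $2^{-L\alpha}\asymp\gamma_n$. We write $\mathcal T(\Lambda)$ for the trigonometric polynomials with frequencies in $\Lambda$.

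### lower bound

**Proposition 4.** *Let $V\subset\mathbb R^M$ be a subspace with $\dim V\ge M/2$. Let $P:\mathbb R^M\to\mathbb R^M$ be a polynomial of degree at most $D$ with $P(x+v)=P(x)$ for all $x\in\mathbb R^M$ and $v\in V$. Then*

$$\varepsilon:=\sup_{\|x\|_p\le1}\|x-P(x)\|_2\gtrsim\min\{D^p,M\}^{-\lambda}.$$

*Proof.* An extreme point $v$ of $V\cap[-1,1]^M$ has at least $\dim V$ coordinates of modulus one. Since $P$ agrees at $\pm M^{-1/p}v$, we get $\varepsilon\gtrsim M^{-\lambda}$. It remains to prove $\varepsilon\gtrsim D^{-p\lambda}=D^{p/2-1}$.

Let $\Pi_V$ be the orthogonal projection onto $V$ and put $\Phi(x)=\Pi_V(x-P(x))$. From $P'(x)\Pi_V=0$ we obtain

$$\operatorname{div}\Phi(x)=\dim V\ge M/2\qquad\text{for every }x. \tag{3}$$

We next write differentiation as an expectation. Fix a smooth even $\phi$ that equals $1$ on $[-1,1]$ and is supported in $[-2,2]$. Put

$$W(\theta)=\frac1\pi\sum_{l\ge1}l\,\phi(l/D)\sin(l\theta),\qquad\Gamma=\int_{-\pi}^{\pi}|W|.$$

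Every trigonometric polynomial $T$ of degree at most $D$ satisfies $T'(0)=\int_{-\pi}^\pi TW$. Poisson summation gives $|W(\theta)|\lesssim D^2(1+D|\theta|)^{-3}$ on $[-\pi,\pi]$. Together with the choice $T=\sin(D\,\cdot)$, this shows $\Gamma\asymp D$.

Let $\theta$ have density $|W|/\Gamma$, and set $t=2^{-1/p}\sin\theta$ and $\varsigma=\operatorname{sign}W(\theta)$. For every algebraic polynomial $g$ of degree at most $D$,

$$\mathbb E\,\varsigma g(t)=2^{-1/p}\Gamma^{-1}g'(0). \tag{4}$$

Moreover $|t|^p\le\frac12$, $\mathbb E|t|^p\le C_0D^{-p}$, and $(-t,-\varsigma)$ has the same law as $(t,\varsigma)$.

Let $s=1+\lfloor D^p/(4C_0)\rfloor$. Take $s$ copies $(t_i,\varsigma_i)$ and $s$ uniform indices $k_i\in\{1,\dots,M\}$, all independent. With the unit vectors $\mathbf e_k$, define

$$x=\sum_{i=1}^st_i\mathbf e_{k_i},\qquad G_i=\Big\{\sum_{l\ne i}|t_l|^p\le\tfrac12\Big\},\qquad w=\sum_{i=1}^s1_{G_i}\varsigma_i\mathbf e_{k_i}.$$

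Markov's inequality gives $\mathbb P(G_i)\ge\frac12$. If $w\neq0$, then some $G_i$ occurs, and so $\|x\|_p\le1$. Changing the sign of one pair $(t_i,\varsigma_i)$ preserves all the events $G_l$. Hence the cross terms in $\mathbb E\|w\|_2^2$ vanish, and $\mathbb E\|w\|_2^2\le s$.

Condition on all variables with index different from $i$. These determine $G_i$ and $x-t_i\mathbf e_{k_i}$. By (4) and (3), the conditional expectation of $\varsigma_i\Phi_{k_i}(x)$ is $2^{-1/p}\Gamma^{-1}\dim V/M\gtrsim1/D$. Summing over $i$ gives

$$\frac sD\lesssim\mathbb E\langle w,\Phi(x)\rangle\le\varepsilon\,\mathbb E\|w\|_2\le\varepsilon\sqrt s .$$

Since $s\gtrsim D^p$, the claim follows. ∎

*Proof of the lower bound in Theorem 3.* Choose $L$ minimal with $M=\#\Lambda\ge4n$, so that $M\asymp n$. For real $x$ with $\|x\|_p\le1$, the function $f_x=2^{-L\alpha}\sum_{\mathbf k\in\Lambda}x_{\mathbf k}e_{\mathbf k}$ lies in the unit ball by (2). Given $n$ functionals, their common kernel $V\subset\mathbb R^\Lambda$ has codimension at most $2n$. Let $P(x)$ be $2^{L\alpha}$ times the real parts of the Fourier coefficients on $\Lambda$ of the reconstruction of $f_x$. Proposition 4 shows that the error is $\gtrsim2^{-L\alpha}\min\{D^p,M\}^{-\lambda}$. ∎

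## 3. Polynomial thresholding

We construct a polynomial decoder that resolves coefficients down to size $1/D$. It computes a rough estimate from artificially perturbed data, corrects this estimate using the exact data, and averages over the perturbation. Because of the averaging, the degrees of the two stages add instead of multiplying.

### weighted sequence spaces

Let $H$ be a countable set, $u_k\ge1$ for $k\in H$, and $q\ge16$ an integer. Assume $\sum_ku_k^{-q}\le N$. For $1\le s\le N/16$ put

$$K=N/s,\qquad\tau=s^{-1/p},\qquad\varepsilon=\sqrt s\,\tau=s^{-\lambda},\qquad\tau_k=\tau u_k^2 .$$

For real sequences on $H$ define

$$[x]=\Big(\sum_ku_k^{4-2p}|x_k|^p\Big)^{1/p},\qquad\|x\|_{(s)}=\max\big\{\|x\|_2,\ s^{-1/2}\|ux\|_1\big\},\qquad\|z\|_*=\sup_{\|x\|_{(s)}\le1}\langle z,x\rangle .$$

All three are monotone functions of the moduli of the coordinates. We write $x_J$ for $x$ restricted to $J$ and extended by zero.

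**Proposition 5.** *Let $A$ have columns $a_k\in\mathbb R^m$, $k\in H$, with $\|a_k\|_2\le1$. Suppose that $\Theta\ge e$, $B\ge1$ and*

$$\sum_ku_k^{-q}a_ka_k^{\mathsf T}\preceq\Theta I,\qquad B\sqrt{\log\Theta}\le K^{1/16}, \tag{5}$$

$$|\langle Ax,Ax'\rangle-\langle x,x'\rangle|\le K^{-1/4}\|x\|_{(s)}\|x'\|_{(s)}\quad\text{whenever the right side is finite}. \tag{6}$$

*Then for every $J\subset H$ there is a polynomial $P$ on $\mathbb R^m$ of degree at most $C_1s^{1/p}$, with coefficients of finite $\|\cdot\|_{(s)}$-norm, such that*

$$\|P(Ax)-x_J\|_{(s)}\le C_1s^{-\lambda}\qquad\text{whenever }[x]\le B\text{ and }[x_J]\le1 .$$

*The constant $C_1$ depends only on $p$ and $q$.*

We prepare the proof with two lemmas, in which $H$ is finite.

**Lemma 6.** *The following hold.*

1. $\|x\|_{(s)}\le\|ux\|_1\le[x]$ *and* $\|x\|_{(s)}\le\max\{\|x\|_2,\varepsilon[x]\}$.
2. $\|z\|_*\le K^{1/q}\sqrt s+\big(K^{-1}\sum_ku_k^{-q}|z_k|^{q+2}\big)^{1/2}$.
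3. *Put $\mathcal L(z)_k=|z_k|\min\{1,|z_k|/\tau_k\}^{2q}$ and $\mu=\|z\|_*/\varepsilon$. Then $\|\mathcal L(z)\|_{(s)}\le\varepsilon(\mu+K\mu^{2q+1})$.*

*Proof.* 1. The first chain follows from $p\le1$ and $4-2p\ge p$. With $\vartheta=p/(2-p)$, Hölder's inequality gives $\|u^2x\|_1\le[x]^\vartheta\|x\|_2^{1-\vartheta}$. Since $s^{-1/2}=\varepsilon^\vartheta$, the second claim follows.

2. The coordinates with $|z_k|\le K^{1/q}u_k$ contribute at most $K^{1/q}\sqrt s$. The others contribute at most their $\ell_2$-norm, and they satisfy $z_k^2\le K^{-1}u_k^{-q}|z_k|^{q+2}$.

3. Let $S=\{k:|z_k|>\mu\tau u_k\}$ and $U=\sum_{k\in S}u_k^2$. If $U>s$, then $x=\sqrt s\,U^{-1}(u\operatorname{sign}z)_S$ satisfies $\|x\|_{(s)}\le1$ and $\langle z,x\rangle>\mu\tau\sqrt s=\|z\|_*$, which is impossible. So $U\le s$, and by Cauchy–Schwarz the norms $\|\cdot\|_{(s)}$ and $\|\cdot\|_2$ agree on vectors supported in $S$. Consequently $\|z_S\|_{(s)}=\|z_S\|_2\le\|z\|_*=\varepsilon\mu$.

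Outside $S$ we have $\mathcal L(z)_k\le\tau\mu^{2q+1}u_k^{1-2q}$. This part has norm at most $\tau\mu^{2q+1}\max\{\sqrt N,N/\sqrt s\}=\varepsilon K\mu^{2q+1}$. ∎

### band-limited noise

**Lemma 7.** *Let $\|a_k\|_2\le1$, $T_k\ge1$ and $\sum_ke^{-T_k^2/2}a_ka_k^{\mathsf T}\preceq I$. There is an even function $\psi\ge0$ on $\mathbb R^m$, with Gaussian decay and $\|\psi\|_2=1$, which is supported in*

$$\{\omega:|\langle a_k,\omega\rangle|\le T_k+1\text{ for all }k\}$$

*and has the following property. If $\Psi$ is its unitary Fourier transform and $\xi$ has density $\Psi^2$, then $\mathbb E\langle\xi,v\rangle^2\le6\|v\|_2^2$ for all $v\in\mathbb R^m$.*

*Proof.* We may assume all $a_k\ne0$. Let $\chi_k(t)$ equal $1$ for $|t|\le T_k$, equal $\cos^4(\frac\pi2(|t|-T_k))$ for $T_k\le|t|\le T_k+1$, and vanish elsewhere. This function is even and log-concave, with a Lipschitz derivative. Define the probability density

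$$\psi(\omega)^2=c\,e^{-\|\omega\|_2^2/2}\prod_k\chi_k(\langle a_k,\omega\rangle),$$

and write it as $e^{-V}$ where it is positive. Plancherel's theorem and the identity $\int\partial_v^2(\psi^2)=0$ give

$$4\,\mathbb E\langle\xi,v\rangle^2=4\|\partial_v\psi\|_2^2=\int(\partial_vV)^2\psi^2=\int(\partial_v^2V)\psi^2=\|v\|_2^2+\sum_k\langle a_k,v\rangle^2I_k,$$

where $I_k=\int(-\log\chi_k)''(\langle a_k,\omega\rangle)\,\psi(\omega)^2\,d\omega$.

By Prékopa's theorem, marginals of log-concave functions are log-concave. Since $\|a_k\|_2\le1$, the density of $\langle a_k,\omega\rangle$ under $\psi^2$ therefore has the form $e^{-t^2/2}\chi_k(t)g(t)$ with $g$ even and log-concave. In particular $g$ is non-increasing in $|t|$, and

$$1\ge g(T_k)\int_{-1}^1e^{-t^2/2}dt\ge g(T_k).$$

The function $(-\log\chi_k)''\chi_k$ is at most $\pi^2$ and vanishes outside $T_k\le|t|\le T_k+1$. Hence $I_k\le2\pi^2e^{-T_k^2/2}$, and the claim follows from $1+2\pi^2<24$. ∎

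### proof of Proposition 5

First let $H$ be finite. Put $\Delta=A^{\mathsf T}A-I$, so that (6) reads $\|\Delta x\|_*\le K^{-1/4}\|x\|_{(s)}$. Fix $x$ with $[x]\le B$ and $[x_J]\le1$. None of the maps constructed below depends on $x$.

*Step 1: the noise.* Apply Lemma 7 with $T_k=\sqrt{2\log(\Theta u_k^q)}$, and put $\sigma=K^{1/16}\tau$. Since $T_k+1\lesssim u_k\sqrt{\log\Theta}$, Lemma 6(1) and (5) give

$$|\langle\omega,Ax\rangle|\lesssim B\sqrt{\log\Theta}\le\sigma/\tau\qquad\text{for }\omega\in\operatorname{supp}\psi. \tag{7}$$

Let $Q=(2q+1)^2$, and let $\xi_1,\dots,\xi_Q$ be independent with density $\Psi^2$. Let $\eta$ be the coordinatewise median of the vectors $A^{\mathsf T}\xi_i$. Chebyshev's inequality gives $\mathbb P(|\eta_k|>t)\le2^Q(6/t^2)^{(Q+1)/2}$, so $\mathbb E|\eta_k|^Q\lesssim1$. By Lemma 6(2) and Minkowski's inequality,

$$\big(\mathbb E\|\eta\|_*^{2q+1}\big)^{1/(2q+1)}\lesssim K^{1/16}\sqrt s. \tag{8}$$

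*Step 2: a rough estimate.* Given $y_1,\dots,y_Q\in\mathbb R^m$, let $z$ be the coordinatewise median of the $A^{\mathsf T}y_i$. Let $\tilde x(y_1,\dots,y_Q)$ be a Borel measurable choice of a minimizer of $\|z-A^{\mathsf T}Ax'\|_*$ over the compact set $[x']\le B$.

Take $y_i=Ax+\sigma\xi_i$ and put $r=x-\tilde x$. Then $z=A^{\mathsf T}Ax+\sigma\eta$, and minimality gives $\|A^{\mathsf T}Ar\|_*\le2\sigma\|\eta\|_*$. By Lemma 6(1), either $\|r\|_{(s)}\le2^{1/p}B\varepsilon$ or $\|r\|_{(s)}=\|r\|_2$. In the second case, (6) and $K\ge16$ yield

$$\tfrac12\|r\|_2^2\le\|Ar\|_2^2\le2\sigma\|\eta\|_*\|r\|_2 .$$

In both cases $\|r\|_{(s)}\le2^{1/p}B\varepsilon+4\sigma\|\eta\|_*$. By (5), (6) and (8), the variable $\mu=\|\Delta r\|_*/\varepsilon$ satisfies

$$\big(\mathbb E\mu^{2q+1}\big)^{1/(2q+1)}\lesssim K^{-1/4}K^{1/8}=K^{-1/8}. \tag{9}$$

*Step 3: correction and thresholding.* Consider the entire function

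$$h(\zeta)=\zeta\Big(1-\frac{\sin^2\zeta}{\zeta^2}\Big)^q,\qquad |h(\zeta)|\lesssim|\zeta|\min\{1,|\zeta|\}^{2q}e^{2q|\operatorname{Im}\zeta|}. \tag{10}$$

On the real line it is Lipschitz, and $|h(a)-a|\le q\min\{|a|,1\}$. It follows that for real $a,a'$,

$$|h(a+a')-a|\lesssim\min\{|a|,1\}+|a'|\min\{1,|a'|\}^{2q}. \tag{11}$$

Indeed, the Lipschitz bound proves (11) if $|a'|\ge1$ or $|a'|\le|a|$. In the remaining case, bound $|h(a+a')|$ by (10).

Define $G(x',y)_k=0$ for $k\notin J$, and

$$G(x',y)_k=\tau_k\,h\Big(\tau_k^{-1}\big(x'+A^{\mathsf T}(y-Ax')\big)_k\Big)\qquad\text{for }k\in J.$$

For $(x',y)=(\tilde x,Ax)$ the inner vector is $x+\Delta r$. Put $v_k=1_J(k)\min\{|x_k|,\tau_k\}$. From $[x_J]\le1$ we get

$$\|v\|_2^2\le\sum_{k\in J}|x_k|^p\tau_k^{2-p}\le\tau^{2-p}=\varepsilon^2,\qquad\|uv\|_1\le\sum_{k\in J}u_k|x_k|^p\tau_k^{1-p}\le\tau^{1-p}=\sqrt s\,\varepsilon .$$

Thus (11) and Lemma 6(3) give $\|G(\tilde x,Ax)-x_J\|_{(s)}\lesssim\varepsilon(1+\mu+K\mu^{2q+1})$. Set

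$$F(y)=\mathbb E\,G\big(\tilde x(y+\sigma\xi_1,\dots,y+\sigma\xi_Q),y\big).$$

Since $2q+1\ge8$, estimate (9) implies

$$\|F(Ax)-x_J\|_{(s)}\lesssim\varepsilon. \tag{12}$$

*Step 4: passage to a polynomial.* A change of variables gives

$$F(y)=\int_{(\mathbb R^m)^Q}G\big(\tilde x(\sigma z_1,\dots,\sigma z_Q),y\big)\prod_{i=1}^Q\Psi(z_i-y/\sigma)^2\,dz_1\cdots dz_Q. \tag{13}$$

By the Gaussian decay of $\psi$, the map $w\mapsto\Psi(\cdot-w)$ is entire on $\mathbb C^m$ with values in $L_2(\mathbb R^m)$, and

$$\int|\Psi(z-w)|^2dz\le\int\psi(\omega)^2e^{2|\langle\omega,\operatorname{Im}w\rangle|}d\omega .$$

Since $\tilde x$ is bounded and $G$ is entire, (13) extends $F$ to an entire map on $\mathbb C^m$.

Take $y=tAx$ with $t\in\mathbb C$ and $|t|=2$. By (7), the product in (13) has $L_1$-norm at most $e^{C/\tau}$.

To bound $G(x',y)$ for $[x']\le B$, note that its inner vector is $\zeta=tx+\Delta(tx-x')$. Put $z=2|\Delta x|+|\Delta x'|$. Then

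$$|\zeta_k|\le2|x_k|+z_k,\qquad\|z\|_*\le3K^{-1/4}B\le3K^{-1/8}.$$

For $k\in J$ we have $|x_k|\le1$ and $|(\Delta x)_k|\le u_k\|\Delta x\|_*\le u_k$, so $|\operatorname{Im}\zeta_k|/\tau_k\le4/\tau$. Hence (10) gives

$$|G(x',y)_k|\lesssim e^{8q/\tau}\big(|x_k|+\mathcal L(z)_k\big)\qquad(k\in J).$$

Lemma 6(3) shows $\|\mathcal L(z)\|_{(s)}\lesssim\varepsilon^{-2q}\le\tau^{-2q}$. Altogether, $\|F(tAx)\|_{(s)}\le e^{C'/\tau}$ for $|t|=2$.

Expand $F=\sum_lF_l$ into homogeneous polynomials. These have real coefficients, and Cauchy's estimate gives $\|F_l(Ax)\|_{(s)}\le2^{-l}e^{C'/\tau}$. For $C_1$ large enough, $P=\sum_{l\le C_1/\tau}F_l$ therefore satisfies $\|P(Ax)-F(Ax)\|_{(s)}\le\tau\le\varepsilon$. With (12), this settles the case of finite $H$.

*Step 5: infinite $H$.* Exhaust $H$ by finite sets $H_1\subset H_2\subset\dots$, where the columns indexed by $H_1$ already span the column space $Y$ of $A$. The hypotheses pass to each $H_i$ and yield polynomials $P_i$, which we compose with the orthogonal projection onto $Y$.

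The vectors $Ax$ with $\operatorname{supp}x\subset H_1$ and $[x]\le1$ cover a neighbourhood of $0$ in $Y$, and there the $P_i$ are uniformly bounded in $\|\cdot\|_{(s)}$. So their coefficients are bounded in this norm. Along a subsequence the coefficients converge coordinatewise to those of a polynomial $P$. For every admissible $x$ we then have $P_i(Ax_{H_i})\to P(Ax)$ coordinatewise, and Fatou's lemma completes the proof. ∎

### upper bound in Theorem 3

We identify a function with the real sequence of the real and imaginary parts of its Fourier coefficients. Both coordinates belonging to $\mathbf k$ get the weight

$$u_{\mathbf k}=2^{\beta(j(\mathbf k)-L)_+},\qquad\beta=\frac{\alpha p}{4-2p}.$$

Fix an integer $q\ge\max\{16,2/\beta\}$ and put $N=\lceil2\sum_{\mathbf k}u_{\mathbf k}^{-q}\rceil$. By (2), $N\asymp\#\Lambda$. Let $f^{\rm hi}$ be the part of $f$ with frequencies outside $\Lambda$. With $\kappa=2^{-1/p}4^{-d\alpha}2^{L\alpha}$, (2) gives

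$$[\kappa f^{\rm hi}]\le\|f\|_{\mathcal A_p^\alpha}. \tag{14}$$

**Proposition 8** (matrix deviation inequality, [15]). *Let $A\in\mathbb R^{m\times M}$ have independent symmetric entries $\pm m^{-1/2}$, and let $g$ be a standard Gaussian vector. For every bounded $T\subset\mathbb R^M$, with an absolute constant $C$,*

$$\mathbb E\sup_{x\in T}\big|\|Ax\|_2-\|x\|_2\big|\le Cm^{-1/2}\,\mathbb E\sup_{x\in T}|\langle g,x\rangle| .$$

*Proof of the upper bound in Theorem 3.* For bounded $n$ the zero method suffices. Otherwise choose $L$ maximal with $2N\le n$, so that $N\asymp n$. Let $H$ be a finite set of coordinates outside $\Lambda$, so large that on the unit ball the remaining part of $f^{\rm hi}$ has $L_2$-norm at most $2^{-L\alpha}N^{-\lambda}$.

We apply Proposition 8 twice, with $m=N$.

- For the unit ball of $\|\cdot\|_{(s)}$, the right side is $\lesssim K^{1/16-1/2}$ by Lemma 6(2).
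- For the ellipsoid $\{u^{-q/2}x:\|x\|_2\le1\}$, the right side is $\lesssim1$.

By Markov's inequality, one matrix $A$ satisfies both bounds up to a constant. The second gives the first condition in (5) with $\Theta\lesssim1$. The first gives (6), by polarization, with $CK^{-7/16}$ in place of $K^{-1/4}$. So there is a constant $K_0$ such that Proposition 5 applies with $B=1$ and $J=H$ whenever $1\le s\le N/K_0$.

Measure the Fourier coefficients on $\Lambda$ and the $N$ entries of $Ax$, where $x=(\kappa f^{\rm hi})_H$. Each entry is the real part of a linear functional, so at most $n$ functionals are used. Return $f-f^{\rm hi}+\kappa^{-1}P(Ax)$. By (14) the error is $\lesssim2^{-L\alpha}s^{-\lambda}$.

For $D\ge C_1$, take $s=\min\{(D/C_1)^p,N/K_0\}$. For $D<C_1$, return $f-f^{\rm hi}$, which has error $\lesssim2^{-L\alpha}$. This proves (1). ∎

## 4. Sampling numbers of degree $D$

**Theorem 9.** *Let $d\in\mathbb N$, $\alpha>0$, $0<p\le1$ and $b=16d/p+8$. For all $n\ge2$ and $D\ge1$,*

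$$\gamma_n\min\{D^p,n\}^{-\lambda}\lesssim\varrho_n^D\lesssim\gamma_n\min\{D^p,n\log(n)^{-b}\}^{-\lambda}.$$

*In particular, if $D^p\le n\log(n)^{-b}$, then*

$$\varrho_n^D\asymp c_n^D\asymp n^{-\alpha}\log(n)^{(d-1)\alpha}D^{-(1-p/2)}. \tag{15}$$

The lower bound follows from Theorem 3. For the upper bound we combine three sets of $O(N)$ points. We keep $u$, $q$, $N$ and $\kappa$ as above. Now $H$ consists of all coordinates, and $J$ of those outside $\Lambda$. We assume that $N$ is large and that, with a large constant $C_2$,

$$1\le s\le\frac{N}{C_2\log(N)^b}. \tag{16}$$

The set $\Omega=\{\mathbf k:u_{\mathbf k}\le N^2\}$ lies in a cube of side $N^{O(1)}$. Restriction to $\Omega$ splits any $x$ with $\|x\|_{(s)}\le1$ as $x=x'+x''$, where the coefficient sequences satisfy

$$\|x'\|_2\le1,\qquad\|x'\|_1\le\sqrt s,\qquad\|x''\|_1\le\sqrt s\,N^{-2}. \tag{17}$$

### sparse grid

The first set removes the large low-frequency part of $f$. Let $I_j$ be interpolation on the grid $2^{-j}\mathbb Z\cap[0,1)$ with frequencies in $Z_j$, and put $I_{-1}=0$. Thus $I_je_k=e_{k'}$, where $k'\in Z_j$ and $k'\equiv k$ modulo $2^j$. The Smolyak operator

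$$\mathcal I=\sum_{j_1+\dots+j_d\le L}\ \bigotimes_{i=1}^d(I_{j_i}-I_{j_i-1})$$

uses $O(N)$ points. It reproduces $\mathcal T(\Lambda)$, because the sum telescopes on each $e_{\mathbf k}$ with $\mathbf k\in\Lambda$. It maps every exponential to a sum of at most $2^d(L+1)^d$ terms $\pm e_{\mathbf l}$ with $\mathbf l\in\Lambda$. For $f$ in the unit ball, (14) therefore shows that $x=\kappa(f-\mathcal If)$ satisfies

$$x_J=\kappa f^{\rm hi},\qquad[x_J]\le1,\qquad[x]\le B:=\big(1+2^d(L+1)^d\big)^{1/p}. \tag{18}$$

### random points

The second set provides the matrix for Proposition 5.

**Proposition 10** ([16, Theorem 12.31]). *Let $\Omega\subset\mathbb Z^d$ be finite with $\#\Omega\ge3$, let $0<\delta<1$, and let $m\ge C\delta^{-2}r\log(\#\Omega)^4$, where $C$ is an absolute constant. With positive probability, independent uniform points $t_1,\dots,t_m$ satisfy*

$$\Big|\frac1m\sum_{i=1}^m|v(t_i)|^2-\|v\|_{L_2}^2\Big|\le\delta\|v\|_{L_2}^2$$

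*for all $v\in\mathcal T(\Omega)$ with at most $r$ non-zero coefficients.*

Take $m=N$, $r=2\lceil s\rceil$ and $\delta=K^{-1/4}/8$. This is allowed because $K\ge C_2\log(N)^8$. Put

$$Ax=N^{-1/2}\big(\operatorname{Re}x(t_i),\operatorname{Im}x(t_i)\big)_{i\le N}.$$

The columns have norm one, so we may take $\Theta=N$. Since $B\lesssim\log(N)^{d/p}$, condition (5) follows from (16).

To verify (6), take two vectors of $\|\cdot\|_{(s)}$-norm at most one and split them as in (17). Order the Fourier coefficients of each $x'$ by decreasing modulus and cut them into blocks of length $\lceil s\rceil$. The $\ell_2$-norms of the blocks sum to at most $\|x'\|_2+\|x'\|_1/\sqrt s\le2$. So the parts on $\Omega$ contribute at most $4\delta$ to (6). The entries of $A^{\mathsf T}A-I$ have modulus at most one, so the remaining terms contribute at most $2s/N^2$. The total is at most $K^{-1/4}$, as required.

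Proposition 5 and (18) now give a polynomial $P$ of degree at most $C_1s^{1/p}$ such that $g=\kappa^{-1}P\big(\kappa A(f-\mathcal If)\big)$ satisfies

$$\|f^{\rm hi}-g\|_{(s)}\lesssim2^{-L\alpha}s^{-\lambda}. \tag{19}$$

### least squares

The third set recovers the low frequencies without amplifying the error in (19).

**Lemma 11.** *Under (16) there is a positive measure $\nu$ on at most $6\,\#\Lambda$ points such that*

$$\|v\|_{L_2}\le\|v\|_{L_2(\nu)}\quad\text{for }v\in\mathcal T(\Lambda),\qquad\|x\|_{L_2(\nu)}\lesssim\|x\|_{(s)}\quad\text{whenever }\|x\|_{(s)}<\infty.$$

*Proof.* Put $M=\#\Lambda$ and $\varphi(t)=(e_{\mathbf k}(t))_{\mathbf k\in\Lambda}$. Following [18], we choose points $t_i$ and weights $w_i$ so that

$$S_i=(M-i/3)I+\sum_{l\le i}w_l\varphi(t_l)\varphi(t_l)^*$$

is positive definite with $\operatorname{tr}S_i^{-1}=1$. This holds for $i=0$.

Given $S_{i-1}$, which satisfies $S_{i-1}\succeq I$, put $Z=(S_{i-1}-I/3)^{-1}$. Then $1<\operatorname{tr}Z\le\frac32$ and $\operatorname{tr}Z-1=\frac13\operatorname{tr}(ZS_{i-1}^{-1})\le\frac13\operatorname{tr}Z^2$. Hence

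$$\phi(t)=\varphi(t)^*\Big(\frac{Z^2}{\operatorname{tr}Z-1}-Z\Big)\varphi(t)$$

has integral at least $\frac32$, and $\phi1_{\{\phi\ge1/2\}}$ has integral at least $1$. Draw $t_i$ with density proportional to the latter function, and put $w_i=1/\phi(t_i)\le2$. The Sherman–Morrison formula gives $\operatorname{tr}S_i^{-1}=1$.

Let $\nu=M^{-1}\sum_{i\le6M}w_i\delta_{t_i}$. Its mass is at most $12$, and positivity of $S_{6M}$ proves the first inequality.

For a fixed Borel set $U$, the variable $\frac12w_i1_U(t_i)$ lies in $[0,1]$ and has conditional mean at most $|U|/2$. Using $e^a\le1+2a$ on $[0,1]$, we get $\mathbb Ee^{M\nu(U)/2}\le e^{6M|U|}$. Therefore

$$\mathbb P\big(\nu(U)>12|U|+2\theta/M\big)\le e^{-\theta}\qquad(\theta>0). \tag{20}$$

Every $x'$ as in (17) is a convex combination of the functions $\pm\sqrt s\,e_{\mathbf k}$ and $\pm i\sqrt s\,e_{\mathbf k}$ with $\mathbf k\in\Omega$. For integers $0\le l\le\log_2\sqrt s$, let $\mathcal N_l$ consist of all averages of $\lceil Cs4^{-l}\log N\rceil$ such functions. Then $\log\#\mathcal N_l\lesssim s4^{-l}\log(N)^2$.

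Each $x'$ is within uniform distance $2^l$ of some $v\in\mathcal N_l$. To see this, sample the convex combination and apply Hoeffding's inequality on a grid of $N^{O(1)}$ points. Such a grid suffices because all the functions involved have Lipschitz constant $N^{O(1)}$. For this $v$,

$$\{|x'|>3\cdot2^l\}\subset\{|v|>2\cdot2^l\}\subset\{|x'|>2^l\}.$$

Apply (20) to the middle sets for all $l$ and all $v\in\mathcal N_l$, with $\theta=\log(N\#\mathcal N_l)$. By the union bound, with positive probability all $x'$ and $l$ satisfy

$$\nu\{|x'|>3\cdot2^l\}\le12\,\big|\{|x'|>2^l\}\big|+C's4^{-l}\log(N)^2/N .$$

Multiply by $4^l$ and sum over $l$. Since $|x'|\le\sqrt s$ pointwise, this yields

$$\int|x'|^2d\nu\lesssim1+\|x'\|_{L_2}^2+s\log(N)^3/N\lesssim1 .$$

Finally $|x''|\le1$ pointwise by (17), and the second inequality follows. ∎

*Proof of the upper bound in Theorem 9.* Again we may assume that $n$ is large. Choose $L$ so that $N\asymp n$ and the three sets together have at most $n$ points. Let $\Pi$ be the least squares projection onto $\mathcal T(\Lambda)$ in $L_2(\nu)$. With $g$ from (19), return

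$$f^\sharp=g+\Pi(f-g).$$

The coefficients of $P$ are continuous functions, so $f^\sharp$ is a polynomial of degree at most $C_1s^{1/p}$ in the samples of $f$. Since $\Pi$ reproduces $\mathcal T(\Lambda)$, we have $f-f^\sharp=r-\Pi r$ with $r=f^{\rm hi}-g$. Lemma 11 and (19) give

$$\|f-f^\sharp\|_{L_2}\le\|r\|_{L_2}+\|r\|_{L_2(\nu)}\lesssim\|r\|_{(s)}\lesssim\gamma_ns^{-\lambda}.$$

For $D\ge C_1$, take $s=\min\{(D/C_1)^p,\ N/(C_2\log(N)^b)\}$. For $D<C_1$, take $s=1$ and $g=0$, and use (14) in place of (19). ∎

### between linear and non-linear sampling numbers

Theorems 3 and 9 determine the degree needed for each intermediate main rate.

**Corollary 12.** *Let $d\in\mathbb N$, $\alpha>0$, $0<p\le1$ and $0\le\vartheta<\lambda$. For any sequence of degrees $D_n\ge1$,*

$$\varrho_n^{D_n}\lesssim n^{-(\alpha+\vartheta)}\log(n)^{(d-1)\alpha}\quad\Longleftrightarrow\quad D_n\gtrsim n^{2\vartheta/(2-p)}.$$

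*The same equivalence holds for $c_n^{D_n}$, and in that case it also holds for $\vartheta=\lambda$.*

For $\mathcal A_1^\alpha$, an improvement of $\vartheta<\frac12$ over the linear sampling rate thus costs degree of order exactly $n^{2\vartheta}$. Two cases are not settled here: the exact order of $\varrho_n^D$ for $D^p$ beyond $n\log(n)^{-b}$, and the range $1<p<2$.
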